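\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption A}
\numberwithin{equation}{section}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Convergence Proof for IPAS on Weighted Finite Sum Problems with Linear Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
IPAS is a stochastic projected gradient method for weighted finite sums under linear equality constraints. It projects inexactly and tests each trial point on an additional sample. Kreji\'c, Krklec Jerinki\'c, Rapaji\'c and Rute\v{s}i\'c proved that its iterates, if bounded, almost surely have a stationary accumulation point. A short, self-contained proof of this theorem is given here. Once a multiple of the sample size increment is added to the acceptance test, the resulting inequality holds for every outcome of the additional sample and can be averaged. The added terms are summable because the sample size is bounded. No convergence result from probability theory is needed beyond the fact that an integrable random variable is almost surely finite, and no recursion for the infeasibility has to be solved.
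\end{abstract}

\section{Introduction}

The problem under study is
\begin{equation}\label{problem}
\min_{Ax=b} f(x):=\sum_{i=1}^N w_i f_i(x),
\end{equation}
with smooth, possibly nonconvex functions $f_i:\R^n\to\R$, nonnegative weights $w_i$ that add up to one, $b\in\R^m$, and a matrix $A\in\R^{m\times n}$ of rank $m$. When $N$ and $m$ are large, one would like to avoid both full gradients and exact projections. The IPAS method of Kreji\'c, Krklec Jerinki\'c, Rapaji\'c and Rute\v{s}i\'c \cite{ipas} is designed for this situation. Their main result \cite[Theorem 4.10]{ipas} says that a bounded sequence of IPAS iterates almost surely (a.s.) has a stationary accumulation point. Our aim is a simpler proof of it, for the same algorithm and with no further hypothesis.

IPAS builds on projected gradient directions \cite{bmr}, a nonmonotone line search \cite{li}, and additional sampling. In the last of these techniques, a trial point computed from one sample is accepted only if it passes a decrease test on a second, independent sample. The technique appears in \cite{lsos,krt} for unconstrained problems. It has also been used for regularized problems \cite{prox}, nonlinear equality constraints \cite{aspen} and box constraints \cite{asbox}.

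The central step in analyzing these methods is to pass from the tested decrease to a decrease of $f$. The argument closest to ours is that of di Serafino, Kreji\'c, Krklec Jerinki\'c and Viola \cite[Theorem 3.9]{lsos}, who take the conditional expectation of the test and apply Jensen's inequality. This step needs a justification, since the test is known to hold only for the sample that was actually drawn. The papers \cite{krt,ipas,aspen,asbox} first show that, on runs which never reach the full sample, eventually \emph{every} possible additional sample passes the test. In \cite{ipas} this rests on a lower bound for the probability of each sample. The test is then applied to the constant samples $(i,\dots,i)$, the $N$ resulting inequalities are recombined, and the conclusion is reached through expectations conditioned on the scenario, Markov's inequality and the Borel--Cantelli lemma. Feasibility and the full sample scenario are treated in a further series of lemmas.

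We return to direct averaging and justify it by one observation. A failed test increases the sample size $N_k$, so the violation of the test is at most a multiple of $N_{k+1}-N_k$, and these increments add up to at most $N$. As in \cite[Theorem 3.3]{asbox}, the mini-batch and full sample scenarios then lead to a common descent inequality. We sum it along each path. Feasibility needs attention only when the search direction is discarded infinitely often, and there it follows from convexity of the neighborhoods of the feasible set.

The simplifications with respect to \cite{ipas} are the following.
\begin{itemize}
\item The whole stochastic argument is the conditional expectation of one inequality, \eqref{key} below. Individual outcomes of the additional sample, and their probabilities, are never examined.
\item The recursion for the infeasibility, its case analysis and the perturbed variational inequality for inexact projections are not needed.
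\item Three short lemmas take the place of thirteen auxiliary statements, and no result of the cited papers is invoked.
\end{itemize}

Section 2 fixes the notation for projections and samples, and Section 3 recalls the algorithm. The proof occupies Section 4, and Section 5 concludes.

\section{Preliminaries}

Put $S=\{x\in\R^n \mid Ax=b\}$ and $B=A^T(AA^T)^{-1}$. The matrix $P=I-BA$ is the orthogonal projector onto the kernel of $A$, and the orthogonal projection onto $S$ is the affine map
$$\pi_S(y)=y-B(Ay-b)=Py+Bb.$$
A point $x$ is \emph{stationary} for \eqref{problem} if $x\in S$ and $\nabla f(x)$ lies in the range of $A^T$, that is, $P\nabla f(x)=0$. The projected gradient direction of a differentiable function $h$ is
\begin{equation}\label{dh}
d_h(x):=\pi_S(x-\nabla h(x))-x=\pi_S(x)-x-P\nabla h(x),
\end{equation}
and we abbreviate $d=d_f$. On $S$ we have $d=-P\nabla f$, and hence
\begin{equation}\label{onS}
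\nabla f(x)^Td(x)=-\|d(x)\|^2,\qquad x\in S.
\end{equation}
If $d(x)=0$ at some $x\in\R^n$, then $x=\pi_S(x-\nabla f(x))$ automatically belongs to $S$, so $P\nabla f(x)=-d(x)=0$. Thus, without assuming feasibility,
\begin{equation}\label{stat}
d(x)=0\quad\Longrightarrow\quad x \text{ is stationary for \eqref{problem}}.
\end{equation}

The algorithm takes as input two sequences of positive numbers with
\begin{equation}\label{seq}
\sum_{k=0}^\infty\varepsilon_k<\infty,\qquad \sum_{k=0}^\infty\eta_k^2<\infty.
\end{equation}
An \emph{inexact projection} of $y$ at iteration $k$ is any point $\tilde\pi_S(y)=y-A^T\tilde\lambda$ for which the residual $r=AA^T\tilde\lambda-Ay+b$ satisfies $\|r\|\le\eta_k$. Multiplying the residual by $B$ gives $Br=\pi_S(y)-\tilde\pi_S(y)$. Consequently
\begin{equation}\label{inexact}
\|\tilde\pi_S(y)-\pi_S(y)\|\le\delta_k:=\|B\|\sup_{j\ge k}\eta_j,
\end{equation}
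where $\{\delta_k\}$ is nonincreasing and tends to zero.

A \emph{sample} of size $D$ is a list $\D=(l_1,\dots,l_D)$ of random indices, each of which equals $i$ with probability $w_i$, conditionally on everything computed before the sample is drawn. The associated function is
$$f_{\D}(x)=\frac1D\sum_{j=1}^D f_{l_j}(x).$$

\section{The Method}

The following is Algorithm 1 of \cite{ipas}.

\medskip
\noindent{\bf Algorithm 1: IPAS}
\begin{itemize}
\item[\textbf{S0}] \textit{Initialization.} Fix $x_0\in\R^n$, $N_0\in\{1,\dots,N\}$, $\beta,c,c_1,t_{\min}\in(0,1)$, $C>0$ and sequences as in \eqref{seq}. Perform S1--S5 for $k=0,1,\dots$
\item[\textbf{S1}] \textit{Subsampling.} Draw a sample $\N_k$ of size $N_k$ when $N_k<N$. Take $f_{\N_k}=f$ when $N_k=N$.
\item[\textbf{S2}] \textit{Search direction.} Let $p_k=\tilde\pi_S(x_k-\nabla f_{\N_k}(x_k))-x_k$. When $N_k=N$ and the inequality
\begin{equation}\label{desc}
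\nabla f(x_k)^Tp_k\le-c\|p_k\|^2
\end{equation}
fails, end the iteration with $x_{k+1}=\tilde\pi_S(x_k)$ and $N_{k+1}=N$.
\item[\textbf{S3}] \textit{Step size.} Let $t_k$ be the first number $t$ in the list $1,\beta,\beta^2,\dots$ that satisfies
\begin{equation}\label{ls}
f_{\N_k}(x_k+tp_k)\le f_{\N_k}(x_k)+c_1t\,\nabla f_{\N_k}(x_k)^Tp_k+\varepsilon_k
\end{equation}
or, in the case $N_k<N$ only, is smaller than $t_{\min}$. The trial point is $\bar x_k=x_k+t_kp_k$.
\item[\textbf{S4}] \textit{Additional sampling.} When $N_k=N$, end the iteration with $x_{k+1}=\bar x_k$ and $N_{k+1}=N$. Otherwise draw a sample $\D_k$ of some size $D_k\in\{1,\dots,N-1\}$ and let $s_k=\tilde\pi_S(x_k-\nabla f_{\D_k}(x_k))-x_k$.
\item[\textbf{S5}] \textit{The update.} When the test
\begin{equation}\label{test}
Y_k:=f_{\D_k}(\bar x_k)-f_{\D_k}(x_k)+c\|s_k\|^2\le C\varepsilon_k
\end{equation}
is passed, take $x_{k+1}=\bar x_k$ and $N_{k+1}=N_k$. Otherwise take $x_{k+1}=x_k$ and any integer $N_{k+1}$ with $N_k<N_{k+1}\le N$.
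\end{itemize}

Following \cite{ipas}, an iteration with $N_k=N$ is called \emph{successful} if \eqref{desc} holds and \emph{unsuccessful} otherwise. The set of unsuccessful iterations is denoted by $K_{un}$. Iterations with $N_k<N$ are \emph{mini-batch} iterations.

Let $\F_k$ be the $\sigma$-algebra generated by everything that precedes the drawing of $\D_k$ (by the whole run through iteration $k$ if $N_k=N$), and write $\E_k=\E(\,\cdot\mid\F_k)$. Quantities that an iteration does not compute are set to zero. Then $N_k$, $D_k$, $x_k$ and $\bar x_k$ are $\F_k$-measurable, so on the event $\{N_k<N\}$ the definition of a sample gives
\begin{equation}\label{unbiased}
\E_k f_{\D_k}(z)=f(z),\qquad \E_k\nabla f_{\D_k}(z)=\nabla f(z),\qquad z\in\{x_k,\bar x_k\}.
\end{equation}

\noindent{\bf Remark.} All expectations in this paper exist. Indeed, $x_0$ is fixed, the gradients are continuous, $t_k\le1$ and \eqref{inexact} holds. By induction, the quantities computed in iteration $k$ are therefore bounded by a nonrandom constant depending on $k$.

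\section{Convergence analysis}

We work under the standing assumption of \cite{ipas}.

\begin{assumption}\label{A1}
There are constants $L>0$ and $f_{low}$ such that every $f_i$ is differentiable with an $L$-Lipschitz gradient and satisfies $f_i\ge f_{low}$.
\end{assumption}

As a convex combination of the $f_i$, the function $f$ has the same properties. There is one lemma for each type of iteration. The first two hold on every sample path, and the first is the usual Armijo estimate.

\begin{lemma}\label{successful}
Under Assumption A\ref{A1} there is a constant $\gamma\in(0,c)$ such that every successful iteration satisfies
$$f(x_{k+1})\le f(x_k)-\gamma\|p_k\|^2+\varepsilon_k.$$
\end{lemma}

\begin{proof}
Write $g=\nabla f(x_k)$ and $\tau=2c(1-c_1)/L$. For $0<t\le\tau$, the Lipschitz continuity of $\nabla f$ and \eqref{desc} give
$$f(x_k+tp_k)-f(x_k)-c_1t\,g^Tp_k\le(1-c_1)t\,g^Tp_k+\frac L2t^2\|p_k\|^2\le0.$$
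So \eqref{ls} holds for all such $t$, and $t_k\ge\min\{1,\beta\tau\}$. The claim follows from \eqref{ls} and \eqref{desc} with $\gamma=cc_1\min\{1,\beta\tau\}$.
\end{proof}

The second lemma says that \eqref{desc} cannot keep failing near a nonstationary point.

\begin{lemma}\label{unsuccessful}
Under Assumption A\ref{A1}, if $K_{un}$ is infinite, then every accumulation point $\tilde x$ of $\{x_k\}_{k\in K_{un}}$ is stationary.
\end{lemma}

\begin{proof}
Take $j\in K_{un}$ and consider the closed convex set
$$S_j=\{x\in\R^n\mid \operatorname{dist}(x,S)\le\delta_j\}.$$
By \eqref{inexact}, it contains every inexact projection computed at iteration $j$ or later, and in particular $x_{j+1}$. For $k>j$, the point $x_{k+1}$ lies on the segment joining $x_k$ to such a projection, namely $x_k+p_k$ or $\tilde\pi_S(x_k)$. Hence $x_k\in S_j$ for all $k>j$, and $\tilde x\in S_j$. Since $j$ can be arbitrarily large, $\tilde x\in S$.

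For $k\in K_{un}$ we have $\nabla f(x_k)^Tp_k>-c\|p_k\|^2$, while $\|p_k-d(x_k)\|\le\delta_k$ by \eqref{inexact}. Passing to the limit along a subsequence that converges to $\tilde x$, and using \eqref{onS}, we get
$$-\|d(\tilde x)\|^2=\nabla f(\tilde x)^Td(\tilde x)\ge-c\|d(\tilde x)\|^2.$$
As $c<1$, this forces $d(\tilde x)=0$, and \eqref{stat} applies.
\end{proof}

For the mini-batch iterations, define the $\F_k$-measurable quantities
\begin{gather*}
\bar s_k=\E_ks_k,\qquad \rho_k=\E_k(N_{k+1}-N_k)\ge0,\\
M_k=\max_{1\le i\le N}|f_i(\bar x_k)-f_i(x_k)|+c\Big(\max_{1\le i\le N}\|d_{f_i}(x_k)\|+\delta_k\Big)^2.
\end{gather*}
The next lemma shows that $\bar s_k$ plays the same role as $p_k$ does in a successful iteration.

\begin{lemma}\label{minibatch}
Under Assumption A\ref{A1}, a.s. $\sum_k\rho_k<\infty$ and every mini-batch iteration satisfies
\begin{equation}\label{avg}
\|\bar s_k-d(x_k)\|\le\delta_k,\qquad
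f(\bar x_k)\le f(x_k)-c\|\bar s_k\|^2+C\varepsilon_k+M_k\rho_k.
\end{equation}
\end{lemma}

\begin{proof}
The increments of the sample size are nonnegative, so
$$\E\sum_{k=0}^\infty\rho_k=\E\sum_{k=0}^\infty(N_{k+1}-N_k)\le N,$$
and the first assertion follows.

Now work on the event $\{N_k<N\}\in\F_k$. By \eqref{inexact}, $s_k$ is within $\delta_k$ of $d_{f_{\D_k}}(x_k)$. By \eqref{dh} and \eqref{unbiased}, the latter vector has conditional expectation $d(x_k)$, which proves the first inequality in \eqref{avg}. By \eqref{dh} it is also a convex combination of the vectors $d_{f_i}(x_k)$, so $\|s_k\|\le\max_i\|d_{f_i}(x_k)\|+\delta_k$ and hence $Y_k\le M_k$.

According to Step S5, either $Y_k\le C\varepsilon_k$ or $N_{k+1}-N_k\ge1$. Whatever sample is drawn, we thus have
\begin{equation}\label{key}
f_{\D_k}(\bar x_k)-f_{\D_k}(x_k)+c\|s_k\|^2\le C\varepsilon_k+M_k(N_{k+1}-N_k).
\end{equation}
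Applying $\E_k$ and using \eqref{unbiased} and $\|\E_ks_k\|^2\le\E_k\|s_k\|^2$, we obtain the second inequality in \eqref{avg}.
\end{proof}

We can now prove the main result. Its first assertion is \cite[Theorem 4.10]{ipas}.

\begin{theorem}\label{main}
Under Assumption A\ref{A1}, on almost every sample path for which the IPAS sequence $\{x_k\}$ is bounded, some accumulation point of $\{x_k\}$ is stationary for \eqref{problem}. If in addition $K_{un}$ is finite, then all accumulation points are stationary.
\end{theorem}

\begin{proof}
Fix a path on which $\{x_k\}$ is bounded and the conclusions of Lemma \ref{minibatch} hold. If $K_{un}$ is infinite, the bounded sequence $\{x_k\}_{k\in K_{un}}$ has an accumulation point, which is stationary by Lemma \ref{unsuccessful}.

Let $K_{un}$ be finite. The integers $N_k$ are nondecreasing and bounded, so from some $k_0$ on the sample size is constant and no iteration is unsuccessful. Then $x_{k+1}=\bar x_k$ for all $k\ge k_0$. In particular $\{\bar x_k\}$ is bounded, and by continuity so is $\{M_k\}$. For $k\ge k_0$ put
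$$(v_k,\xi_k)=\begin{cases}(p_k,\ \varepsilon_k)&\text{if }N_{k_0}=N,\\ (\bar s_k,\ C\varepsilon_k+M_k\rho_k)&\text{if }N_{k_0}<N.\end{cases}$$
In both cases $\sum_k\xi_k<\infty$. Moreover, by \eqref{inexact} and Lemma \ref{successful} in the first case, and by Lemma \ref{minibatch} in the second,
$$\|v_k-d(x_k)\|\le\delta_k,\qquad f(x_{k+1})\le f(x_k)-\gamma\|v_k\|^2+\xi_k.$$
Summation gives
$$\gamma\sum_{k\ge k_0}\|v_k\|^2\le f(x_{k_0})-f_{low}+\sum_{k\ge k_0}\xi_k<\infty.$$
Therefore $\|d(x_k)\|\le\|v_k\|+\delta_k\to0$. Since $d$ is continuous, every accumulation point is stationary by \eqref{stat}, and at least one exists by boundedness.
\end{proof}

\noindent{\bf Remark.} The proof uses less than is available in \cite{ipas}. For the projections it needs only $\eta_k\to0$, rather than square summability. It allows any $t_{\min}\in(0,1)$, whereas \cite[Lemma 4.1]{ipas} asks for $t_{\min}<2\beta c(1-c_1)/L$. The law of $\D_k$ enters only through \eqref{unbiased}, so zero weights, dependent entries and unbounded sizes $D_k$ cause no difficulty. Finally, the bound on the iterates may depend on the path. We do use this bound to control $M_k$. The intermediate result \cite[Corollary 4.5]{ipas}, which assumes a moment condition instead, is neither used nor reproved here.

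\section{Conclusions}

The convergence theorem for IPAS follows from the Armijo estimate, a convexity argument for unsuccessful iterations, and the average of inequality \eqref{key}. The last ingredient relies on three features of the method: the additional sample is unbiased, the number of rejections is limited in advance, and the tested quantity is bounded on bounded sets. Other additional sampling methods share these features, so the same device may shorten their analysis as well.

\end{document}
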